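\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\CIM}{CIM}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Consistent Greedy Search on a Known Skeleton is Exhaustive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hybrid causal discovery algorithms estimate the skeleton $G$ of a directed acyclic graph on $p$ nodes and then orient it by a greedy search.
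Linusson, Restadh and Solus realized such a search as an edge-walk on a face $\operatorname{CIM}_G$ of the characteristic imset polytope, which raises the question of which edges the search needs.
We show that on a typical skeleton it needs almost all possible moves.
Orient a dense Erd\H{o}s--R\'enyi graph by two independent random orders.
With probability tending to one there is a faithful Gaussian distribution, and also a faithful binary one, for which the second orientation is true and the first outscores every remaining Markov equivalence class in the large-sample limit.
A consistent set of moves must therefore join almost every class directly to almost every other, and it has $(p!)^{1-o(1)}$ moves at a typical vertex.
For Gaussian data with weak effects, the same edges are needed for unrestricted greedy search to match exact search.
We also give an exponential lower bound for skeletons of bounded degree, and we show that skeletal greedy CIM is consistent for Gaussian data exactly when every component of $G$ is a tree or a complete graph.
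\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

A directed acyclic graph (DAG) on $[p]\coloneqq\{1,\dots,p\}$ describes a set of conditional independence (CI) statements among random variables $X_1,\dots,X_p$.
Observational data determine the DAG at best up to its \emph{Markov equivalence class} (MEC), and causal discovery is the task of recovering this class \cite{SGS00}.
Score-based algorithms do so by maximizing a function such as the Bayesian Information Criterion (BIC), usually by applying moves from a fixed list for as long as the score increases.
Chickering proved that for faithful distributions and large samples, adding and deleting single edges is enough \cite{C02}.
This is the consistency theorem for the Greedy Equivalence Search (GES).

Hybrid algorithms, such as Max-Min Hill Climbing (MMHC) \cite{TBA06}, first use CI tests to estimate the skeleton and then confine the search to it.
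Here Chickering's theorem no longer applies.
Nandy, Hauser and Maathuis gave a distribution on four variables for which both GES and hill climbing fail when confined to the true skeleton, and they restored consistency by letting the search leave the skeleton \cite{NHM18}.
Their example concerns particular moves.
It leaves open whether a richer list of moves gives a consistent search within the skeleton.

Polyhedral geometry supplies richer lists.
The MECs are the vertices of the \emph{characteristic imset polytope} $\CIM_p$, on which the BIC is affine \cite{SHL10}.
A greedy walk that may use all edges of the polytope always finds the optimum, and the moves of GES are among these edges \cite{SVH10}.
Linusson, Restadh and Solus showed that the MECs with skeleton $G$ form a face $\CIM_G$ \cite{LRS23}.
They found a class of edges of this face, the \emph{turn pairs}, that strictly contains the turning moves of Hauser and B\"uhlmann \cite{HB12}.
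The resulting algorithm, \emph{skeletal greedy CIM}, did so well in their simulations that they expected little gain from further edges of $\CIM_G$.
For $\CIM_p$ they suggested that further edges would give better algorithms.
More edges have since been described \cite{LR23, LRS22, R23}, and Restadh asked which of the many edges matter most for performance \cite[Section~3]{R23}.

We answer this question for typical skeletons, with consistency as the measure of performance.
In Section~\ref{sec: edges} we call an edge \emph{indispensable} if, for some faithful distribution, it is the only way to improve the score from one of its ends.
We show that for weak effects the loss in likelihood is, to leading order, a squared distance in a linear image of $\CIM_G$ (Proposition~\ref{prop: expansion}).
Our main result concerns the random graphs and random orders used in the simulations of \cite{LRS23}.
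It says that, for large $p$ and a wide range of densities, almost every pair of MECs with the same skeleton spans an indispensable edge, for both Gaussian and binary data (Theorem~\ref{thm: main}).
A consistent search must then offer $(p!)^{1-o(1)}$ moves at a typical vertex, although $\CIM_G$ has at most $p!$ vertices (Corollary~\ref{cor: exhaustive}).
The same edges are needed on all of $\CIM_p$ in a finite-sample regime where exact search succeeds (Theorem~\ref{thm: near pair}).
Exponentially many moves can be needed even when $G$ has bounded degree (Theorem~\ref{thm: bounded}).

In Section~\ref{sec: skeletal} we determine all skeletons on which skeletal greedy CIM is consistent (Theorem~\ref{thm: turn}).
Section~\ref{sec: discussion} describes the scope of the results.
The longer proofs for Section~\ref{sec: edges} are given in Appendix~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: prel}

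We follow the notation of \cite{LRS23}.
The \emph{characteristic imset} of a DAG $\DD$ on $[p]$ is the $0/1$-vector $c_\DD$, indexed by the sets $S\subseteq[p]$ with $|S|\geq2$, in which $c_\DD(S)=1$ exactly when $S\setminus\{i\}\subseteq\pa_\DD(i)$ for some $i\in S$.
By an \emph{induced path} $a-b-c$ of a graph $G$ we always mean a path on three nodes whose ends $a$ and $c$ are not adjacent.
If $\DD$ has skeleton $G$, then $c_\DD(\{a,b,c\})=1$ for such a path exactly when it is a \emph{v-structure} $a\to b\leftarrow c$.
Two DAGs with skeleton $G$ \emph{agree} on an induced path if it is a v-structure in both or in neither.

\begin{theorem}
\label{thm: equivalence}
\cite{SHL10, VP90}
Two DAGs are Markov equivalent if and only if they have the same characteristic imset, and this holds if and only if they have the same skeleton and agree on all induced paths.
\end{theorem}

The polytope $\CIM_p$ is the convex hull of all $c_\DD$, and $\CIM_G$ is the convex hull of those for which $\DD$ has skeleton $G$.
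The latter is a face of $\CIM_p$, and so is the convex hull of the $c_\DD$ with skeleton contained in $G$ \cite[Proposition~2.4]{LRS23}.

We consider two types of data: \emph{Gaussian} data, drawn from a centered normal distribution with invertible covariance matrix, and \emph{binary} data, drawn from a strictly positive distribution on $\{-1,1\}^p$.
A distribution is \emph{faithful} to a DAG $\TT$ if its CI statements are exactly those encoded by $\TT$.
For both types, the distributions faithful to $\TT$ are dense among those Markov to $\TT$ \cite{M95, SGS00}.

Let $K_P(\DD)$ be the smallest Kullback--Leibler divergence $\mathrm{KL}(P\,\|\,Q)$ over all $Q$ Markov to $\DD$.
We write $I(a;c\mid S)$ for the conditional mutual information of $X_a$ and $X_c$ given $X_S$ under $P$.
The minimizing $Q$ is the product of the conditionals $P(X_i\mid X_{\pa_\DD(i)})$, so
\begin{equation}
\label{eq: families}
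K_P(\DD)=\mathrm{const}-\sum_{i\in[p]}I(i;\pa_\DD(i)),
\end{equation}
where the constant does not depend on $\DD$.
This function is decomposable and score equivalent, and hence affine in $c_\DD$ \cite{SHL10}.
If we fix a topological order of $\DD$, the chain rule also gives
\begin{equation}
\label{eq: nonedges}
K_P(\DD)=\sum I(a;c\mid S_{ac}).
\end{equation}
Here the sum is over the non-adjacent pairs with $a$ before $c$, and $S_{ac}$ consists of the parents of $c$ and the nodes before $a$.
If $P$ is faithful to $\TT$ and $\DD$ has the same skeleton as $\TT$, then $K_P(\DD)=0$ if and only if $c_\DD=c_\TT$.
Indeed, a set that separates the ends of an induced path contains the middle node exactly when the path is not a v-structure.

Given $n$ independent samples, let $\hat P$ be the empirical distribution in the binary case, and the normal distribution with the sample covariance matrix in the Gaussian case.
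Then
\begin{equation}
\label{eq: bic}
\BIC(\DD)=\mathrm{const}-nK_{\hat P}(\DD)-\frac{d_\DD}{2}\log n,
\end{equation}
where $d_\DD$ is the number of free parameters.
For Gaussian data, $d_\DD$ is $p$ plus the number of edges.
If $K_P(\DD)<K_P(\DD')$, then $\BIC(\DD)>\BIC(\DD')$ with probability tending to one as $n\to\infty$.
The same is true for any other penalty of order $o(n)$.

\begin{definition}[Consistent move set]
A \emph{move set} on $G$ is a set $\MM$ of ordered pairs of vertices of $\CIM_G$.
An \emph{$\MM$-walk} starts at any vertex and follows pairs in $\MM$ that increase the BIC until none is left.
We call $\MM$ \emph{consistent} for a type of data if the following holds for every distribution of that type that is faithful to a DAG $\TT$ with skeleton $G$: with probability tending to one as $n\to\infty$, every $\MM$-walk ends at $c_\TT$.
\end{definition}

A move set may depend on $G$ in an arbitrary way, but not on the data.
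Its moves need not be edges of the polytope, and they need not be easy to compute.

\section{Indispensable Edges of the $\CIM$ Polytope}
\label{sec: edges}

A move cannot be left out if it is the only one that improves the score from some vertex.
This leads to the following definition.

\begin{definition}[Indispensable pair]
\label{def: indispensable}
Let $\HH$ and $\TT$ be DAGs with skeleton $G$ that are not Markov equivalent.
The pair $(\HH,\TT)$ is \emph{indispensable} for a type of data if there is a distribution $P$ of that type, faithful to $\TT$, such that
\begin{equation}
\label{eq: second}
K_P(\HH)<K_P(\DD)
\end{equation}
for every DAG $\DD$ with skeleton $G$ and $c_\DD\notin\{c_\HH,c_\TT\}$.
\end{definition}

The inequalities \eqref{eq: second} are open conditions on $P$.
It is therefore enough to verify them for a distribution that is Markov to $\TT$, and they then hold on an open set of parameters.

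\begin{proposition}
\label{prop: necessary}
If $(\HH,\TT)$ is indispensable for a type of data, then $\conv(c_\HH,c_\TT)$ is an edge of $\CIM_G$, and every move set on $G$ that is consistent for this type contains $(c_\HH,c_\TT)$.
\end{proposition}

\begin{proof}
We have $0=K_P(\TT)<K_P(\HH)$, so $c_\TT$ is the only vertex at which the affine function $K_P$ is smaller than at $c_\HH$.
A vertex that is not optimal has a better neighbor, which proves the first claim.
By \eqref{eq: bic} and \eqref{eq: second}, with probability tending to one no vertex other than $c_\TT$ has a higher BIC than $c_\HH$.
Without the move $(c_\HH,c_\TT)$, a walk that starts at $c_\HH$ also ends there.
\end{proof}

To find indispensable pairs we look at distributions with weak effects.
Evans observed that distinct Gaussian DAG models can share their tangent space at the independence model, so that effects of order $n^{-1/4}$ are needed to tell them apart \cite{E20}.
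We need the exact second-order term behind this phenomenon.
For $G=([p],E)$ and $\sigma\in\RR^E$, define a linear map $\Phi_\sigma$ on imsets, with one coordinate for each non-adjacent pair $\{a,c\}$, by
\[
\Phi_\sigma(v)_{ac}\coloneqq\sum_{b\,:\,a-b-c\text{ in }G}\sigma_{ab}\,\sigma_{bc}\,v(\{a,b,c\}).
\]
Let $\TT$ have skeleton $G$.
For small $\eps>0$, let $P_\eps$ be the distribution Markov to $\TT$ with
\[
\mathbb{E}\left[X_b\mid X_{\pa_\TT(b)}\right]=\eps\sum_{a\in\pa_\TT(b)}\sigma_{ab}X_a
\qquad\text{for all }b\in[p].
\]
This determines $P_\eps$ in the binary case.
In the Gaussian case we take all error variances to be $1$.

\begin{proposition}
\label{prop: expansion}
For both types of data, and every DAG $\DD$ with skeleton $G$,
\[
K_{P_\eps}(\DD)=\tfrac12\,\eps^4\,\|\Phi_\sigma(c_\DD-c_\TT)\|^2+o(\eps^4)\qquad\text{as }\eps\to0,
\]
where $\|\cdot\|$ is the Euclidean norm.
If instead the skeleton of $\DD$ lacks an edge $e\in E$, then $K_{P_\eps}(\DD)\geq\frac12\sigma_e^2\eps^2+o(\eps^2)$.
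In the Gaussian case, both statements remain true if the covariance matrix is changed by $o(\eps^2)$.
\end{proposition}

Thus the likelihood ranks the vertices of $\CIM_G$ by their distance from the true vertex after applying $\Phi_\sigma$.
This suggests a purely geometric relation between imsets.

\begin{definition}[Near pair]
\label{def: near}
Let $\HH$ and $\TT$ be DAGs with skeleton $G$ that are not Markov equivalent.
We call $(\HH,\TT)$ a \emph{near pair} if there is a $\sigma\in\RR^E$ such that
\[
\|\Phi_\sigma(c_\HH-c_\TT)\|<\|\Phi_\sigma(c_\DD-c_\TT)\|
\]
for every DAG $\DD$ with skeleton $G$ and $c_\DD\notin\{c_\HH,c_\TT\}$.
\end{definition}

\begin{theorem}
\label{thm: near pair}
Let $(\HH,\TT)$ be a near pair with skeleton $G$.
\begin{enumerate}[label=(\arabic*)]
\item The pair is indispensable for Gaussian data and for binary data.
The distribution can be chosen so that \eqref{eq: second} also holds for all $\DD$ whose skeleton is a proper subgraph of $G$.
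\item There are Gaussian distributions $P^{(n)}$ faithful to $\TT$ with the following property.
Given $n$ samples from $P^{(n)}$, with probability tending to one $c_\TT$ has the highest and $c_\HH$ the second highest BIC among all vertices of $\CIM_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequalities of Definition~\ref{def: near} are open conditions on $\sigma$, and $\Phi_\sigma(c_\HH-c_\TT)$ is not identically zero by Theorem~\ref{thm: equivalence}.
We may thus assume that this vector is non-zero and that $\sigma$ has no zero entry.
Part (1) now follows from Proposition~\ref{prop: expansion} by fixing a small $\eps$ and perturbing $P_\eps$ to a faithful distribution.

For (2), define $\eps=\eps_n$ by $n\eps^4=\sqrt{\log n}$.
Let $P^{(n)}$ be faithful to $\TT$, with covariance matrix within $1/n$ of that of $P_\eps$.
The sample covariance matrix then differs from that of $P_\eps$ by $O_P(n^{-1/2})=o_P(\eps^2)$, so Proposition~\ref{prop: expansion} applies to $\hat P$.
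Shift the BIC by a constant so that it equals $-nK_{\hat P}(\DD)$ when $\DD$ has skeleton $G$.
For these DAGs,
\[
\BIC(\DD)=-\left(\tfrac12\|\Phi_\sigma(c_\DD-c_\TT)\|^2+o_P(1)\right)\sqrt{\log n},
\]
so $c_\TT$ is first and $c_\HH$ is second on $\CIM_G$.
If the skeleton of $\DD$ strictly contains $G$, then $\BIC(\DD)\leq-\frac12\log n$.
If it lacks an edge of $G$, then $nK_{\hat P}(\DD)$ is at least of order $n\eps^2\geq\sqrt n$, while the penalty decreases by $O(\log n)$.
\end{proof}

By part (1), the move from $c_\HH$ to $c_\TT$ is also needed on the larger face that MMHC searches when its first phase returns $G$.
Part (2) involves no restriction of the search space.
It describes data for which exact maximization of the BIC finds the true MEC, while any greedy search on $\CIM_p$ that lacks this one move is stuck at $c_\HH$.

\begin{example}
\label{ex: simplex}
Let $G$ be the complete graph with one edge $a-c$ removed.
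An MEC is given by the set $S\subseteq[p]\setminus\{a,c\}$ of middle nodes of its v-structures, and $\Phi_\sigma$ sends it to $\sum_{b\in S}\beta_b$, where $\beta_b=\sigma_{ab}\sigma_{bc}$ is arbitrary.
Given two such sets, choose $\beta$ generic subject to their sums being equal.
No third set has the same sum, since no three $0/1$-vectors are collinear.
Hence all pairs are near pairs, and a consistent move set has $2^{p-2}-1$ moves at every vertex.
\end{example}

In this example a single equation decides the score.
A typical skeleton has a quadratic number of non-adjacent pairs, and two typical orientations differ on about half of the edges.
There are then many intermediate orientations, and all of them must be made worse than $\HH$ by one choice of $\sigma$.
Our main theorem says that this can almost always be done.

\begin{theorem}
\label{thm: main}
Let $G$ be an Erd\H{o}s--R\'enyi graph on $[p]$ with edge probability $q=q(p)$, where $\min(q,1-q)\geq p^{-1/400}$.
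Let $\HH$ and $\TT$ be the orientations of $G$ given by two independent, uniformly random linear orders of $[p]$.
With probability tending to one as $p\to\infty$, the pair $(\HH,\TT)$ is a near pair.
In particular, it spans an edge of $\CIM_G$ that is indispensable for Gaussian data and for binary data.
\end{theorem}

The case $q=1/2$ is that of a uniformly random skeleton.
As the law of $G$ is invariant under relabeling, we may also take $\HH$ to be the orientation given by the order $1,2,\dots,p$.

\begin{corollary}
\label{cor: exhaustive}
In the setting of Theorem~\ref{thm: main}, with probability tending to one, every move set on $G$ that is consistent for Gaussian data or for binary data contains $(c_\HH,c_\TT)$.
If $q$ is constant, then with probability tending to one every such move set has $(p!)^{1-o(1)}$ moves starting at $c_\HH$.
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop: necessary}.
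For the second, let $k=\lceil\log^2p\rceil$.
Call an order \emph{regular} if, for any two nodes and any prescribed adjacencies to them, every $k$ consecutive nodes include a third node with these adjacencies.
By a union bound, a random order is regular with probability tending to one.
So, with probability tending to one, $G$ and $\HH$ are such that at least $p!/2$ orders are regular and give a DAG $\TT$ for which $(\HH,\TT)$ is a near pair.

Suppose that $\TT$ comes from a regular order.
Every edge $a\to b$ whose head is not among the first $k$ nodes lies in a v-structure, because one of these nodes is adjacent to $b$ and not to $a$.
If $c$ comes more than $2k$ places after $b$, then one of the $k$ nodes just before $c$ gives a path $b\to z\to c$ of two such edges.
Hence $b$ precedes $c$ in every order that gives a DAG equivalent to $\TT$.
Such an order moves each node by at most $2k$ places, so there are at most $(4k+1)^p$ of them.
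This leaves at least $p!/(2(4k+1)^p)=(p!)^{1-o(1)}$ distinct vertices $c_\TT$.
\end{proof}

For comparison, dynamic programming finds the exact optimum from $p2^{p-1}$ local scores \cite{SM06}.
On almost every skeleton, a consistent move set thus has far more moves at a single typical vertex than exact search has scores to compute.

Hybrid algorithms are mostly applied to sparse graphs.
A bound on the degree limits the number of vertices of $\CIM_G$ to $2^{O(p)}$, but the number of indispensable edges at a vertex can still be exponential.

\begin{theorem}
\label{thm: bounded}
For every $k\geq1$ there is a DAG $\HH$ on $p=8k+2$ nodes, with maximum degree at most $14$, such that $(\HH,\TT)$ is a near pair for $4^k$ pairwise non-equivalent DAGs $\TT$.
\end{theorem}

\section{Skeletal Greedy CIM}
\label{sec: skeletal}

Once the skeleton is known, skeletal greedy CIM is a walk from an arbitrary vertex of $\CIM_G$ whose moves are the turn pairs, taken in either direction \cite[Algorithm~1]{LRS23}.
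We need two facts about turn pairs.
The first is \cite[Proposition~3.2]{LRS23}.
The second is obtained by restricting \cite[Definition~3.1]{LRS23} to sets of size three.
\begin{enumerate}[label=(T\arabic*)]
\item If two DAGs differ in the direction of one edge, then they are Markov equivalent or form a turn pair.
\item For each turn pair there is an edge $i-j$ such that every v-structure gained by the move has the form $k\to i\leftarrow j$, and every v-structure lost has the form $k\to j\leftarrow i$.
\end{enumerate}

\begin{theorem}
\label{thm: turn}
The turn pairs form a consistent move set on $G$ for Gaussian data if and only if every connected component of $G$ is a tree or a complete graph.
\end{theorem}

\begin{proof}
Suppose first that every component is a tree or complete.
Let $P$ be faithful to $\TT$ and let $c_\HH\neq c_\TT$.
It suffices to find a turn pair that decreases $K_P$ from $c_\HH$.
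Choose $\HH$ in its MEC with as few edges directed against $\TT$ as possible.
All such edges then lie in tree components.
Among them, choose $v\to c$ with $v$ as late as possible in a topological order of $\TT$.
Put $A=\pa_\HH(v)$ and $B=\pa_\HH(c)\setminus\{v\}$.
The choice of $v$ gives $A\subseteq\pa_\TT(v)$.
Since $c\to v$ in $\TT$ and the component is a tree, $X_c$ is independent of $X_A$, and $X_v$ is independent of $X_B$ given $X_c$.
By \eqref{eq: families}, reversing $v\to c$ decreases $K_P$ by
\[
I(v;c\mid A)-I(v;c\mid B)=I(c;A\mid v)+I(v;B).
\]
If $A=B=\emptyset$, the reversal stays in the MEC, contrary to the choice of $\HH$.
Otherwise the decrease is positive by faithfulness, and (T1) gives a turn pair.

Now suppose that some component is neither a tree nor complete.
If it has no triangle, it has an induced cycle of length at least four.
Otherwise take a maximal clique of size at least three and a node outside it with a neighbor inside.
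This gives an induced triangle with a pendant edge, or an induced $K_4$ minus an edge.
On each of these three graphs we find a pair $(\HH_0,\TT_0)$ that is indispensable for Gaussian data.
Each of the two DAGs will have a single v-structure, and the middle node of the one in $\HH_0$ will not be an end of the one in $\TT_0$.

\textbf{Case I, $K_4$ minus an edge:}
Take the two MECs with $|S|=1$ in Example~\ref{ex: simplex}.

\textbf{Case II, a triangle on $c,v,w$ with a pendant edge $a-c$:}
An MEC is given by the set $S\subseteq\{v,w\}$ of nodes that form a v-structure with $a$, and its value of $K_P$ is $I(a;\{c,v,w\})-I(a;c\mid S)$.
Let $X_a,X_w,Z,Z'$ be independent standard normal variables, and put
\[
X_c=X_a+X_w+Z,\qquad X_v=X_w+tX_c+t^2Z'.
\]
This distribution is Markov to the class $S=\{w\}$.
As $t\to0$, the term $I(a;c\mid S)$ tends to $\frac12\log2$ for $S=\{w\}$ and for $S=\{v\}$, to $\frac12\log\frac32$ for $S=\emptyset$, and to $0$ for $S=\{v,w\}$.
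So we may take $S=\{v\}$ for $\HH_0$ and $S=\{w\}$ for $\TT_0$.

\textbf{Case III, a cycle $u,b_1,u',b_2,\dots,b_m$ with $m\geq2$:}
For a node $b$ with neighbors $a$ and $c$, put $\gamma_b=I(a;c)-I(a;c\mid b)$.
By \eqref{eq: families}, $K_P(\DD)$ is a constant plus the sum of $\gamma_b$ over the middle nodes of the v-structures of $\DD$, and there is at least one such node.
Let the variables at $b_1,u',b_2,\dots,b_m$ be standard normal and form a Gaussian Markov chain with successive correlations $\frac12,\frac12,t,\dots,t$.
Put $X_u=\frac25(X_{b_1}+X_{b_m})+\sqrt{3/5}\,Z$, with $Z$ an independent standard normal variable.
Write $f(\rho)=-\frac12\log(1-\rho^2)$.
As $t\to1$,
\[
\gamma_u,\ \gamma_{u'}\to f(\tfrac14)=\tfrac12\log\tfrac{16}{15},
\qquad
\gamma_{b_1}\to f(\tfrac25)-f(\tfrac15)=\tfrac12\log\tfrac87 .
\]
If $m=2$, then $\gamma_{b_2}=\gamma_{b_1}$.
If $m\geq3$, then $\gamma_{b_2}$ and $\gamma_{b_m}$ tend to $f(\frac12)=\frac12\log\frac43$, and the remaining $\gamma_{b_i}$ tend to infinity.
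For $b_m$ we use here that $I(b_{m-1};u\mid b_m)\leq I(b_1;b_{m-1})-I(b_1;b_m)\to0$.
So for $t$ close to $1$ all $\gamma_b$ are positive, and $\gamma_u$ and $\gamma_{u'}$ are the two smallest.
We let $\TT_0$ have its v-structure at $u$, and $\HH_0$ at $u'$.

Finally, let $W$ be the node set of the induced subgraph, and let $P_0$ witness that $(\HH_0,\TT_0)$ is indispensable.
Extend $P_0$ to a distribution $P$ by independent variables, and extend $\HH_0$ and $\TT_0$ to DAGs $\HH$ and $\TT$ with skeleton $G$.
Then $K_P(\DD)=K_{P_0}(\DD|_W)$.
Divide the vertices $c_\DD$ into three groups, according to whether $\DD|_W$ is equivalent to $\TT_0$, to $\HH_0$, or to neither.
The values of $K_P$ strictly increase from each group to the next, and this remains true after a small perturbation that makes $P$ faithful to $\TT$.
By (T2), no turn pair leads from the second group to the first.
With probability tending to one, a walk that starts at $c_\HH$ therefore stays in the second group and misses $c_\TT$.
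\end{proof}

\section{Discussion}
\label{sec: discussion}

On $\CIM_p$, faithfulness allows a greedy search to ignore all edges except those that add or delete one adjacency.
We have shown that nothing similar holds on a typical face $\CIM_G$, even though this face contains the true MEC.
A consistent move set must contain almost every pair of vertices, where pairs are weighted by random orders.
No small family of edges can therefore make skeletal greedy CIM consistent in general.
On $\CIM_p$, Theorem~\ref{thm: near pair} confirms in a precise sense the suggestion of \cite{LRS23} that more edges help: for almost every pair of MECs with a common skeleton, adding that one edge turns a failure into a success for some Gaussian data.

These are statements about the worst faithful distribution.
The distributions that we construct have weak effects of very different sizes, and they are close to violating faithfulness.
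Such distributions are a known difficulty for CI testing \cite{URBY13}.
Ours form an open set, but we do not claim that it is large, so there is no conflict with the simulations in \cite{LRS23}.
The results also do not apply to algorithms that choose their moves or their starting vertex from the data, for example by CI tests.
For a fixed distribution, letting the search add edges to the skeleton as in \cite{NHM18} remains consistent.

Several questions remain.
We have not optimized the exponent $1/400$, and we do not know at which density the conclusion of Theorem~\ref{thm: main} starts to hold.
We also do not know whether it holds when $c_\HH$ and $c_\TT$ are uniformly distributed on the vertices of $\CIM_G$.
Finally, it would be useful to know how many moves are needed to succeed for most edge weights, rather than for all of them.

\appendix

\section{Proofs of Theorems in Section~\ref{sec: edges}}
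\label{sec: proofs}

\subsection*{Proof of Proposition~\ref{prop: expansion}}
Extend $\sigma$ by zero to non-adjacent pairs.
Fix distinct nodes $a,c$ and a set $S\subseteq[p]\setminus\{a,c\}$, and let $\kappa$ be the covariance of $X_a$ and $X_c$ given any value of $X_S$.
We claim that $\kappa=\eps\sigma_{ac}+O(\eps^2)$, and that for non-adjacent $a$ and $c$
\begin{equation}
\label{eq: kappa}
\kappa=\eps^2\sum_{b\,:\,a-b-c\text{ in }G}\left(\mathbf 1_{b\notin S}-c_\TT(\{a,b,c\})\right)\sigma_{ab}\sigma_{bc}+O(\eps^3).
\end{equation}

In the Gaussian case the covariance matrix is $\Sigma=(\mathrm{Id}-\eps B)^{-1}(\mathrm{Id}-\eps B)^{-T}$, where $B_{ba}=\sigma_{ab}$ if $a\to b$ in $\TT$ and $B_{ba}=0$ otherwise.
Thus
\[
\Sigma=\mathrm{Id}+\eps(B+B^T)+\eps^2\left(B^2+BB^T+(B^T)^2\right)+O(\eps^3).
\]
For non-adjacent $a$ and $c$, the coefficient of $\eps^2$ in $\Sigma_{ac}$ is the sum of $\sigma_{ab}\sigma_{bc}$ over the paths $a-b-c$ that are not v-structures of $\TT$.
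The claim follows from $\kappa=\Sigma_{ac}-\sum_{b\in S}\Sigma_{ab}\Sigma_{bc}+O(\eps^3)$.
A change of $o(\eps^2)$ in $\Sigma$ changes $\kappa$ by $o(\eps^2)$.

In the binary case $P_\eps(x)=2^{-p}\prod_b\bigl(1+\eps x_b\sum_{a\in\pa_\TT(b)}\sigma_{ab}x_a\bigr)$.
Taking logarithms gives $\log P_\eps(x)=\mathrm{const}+\sum_{i<j}J_{ij}x_ix_j+O(\eps^3)$, where
\[
J_{ij}=\eps\sigma_{ij}-\eps^2\sum_{b\,:\,i,j\in\pa_\TT(b)}\sigma_{ib}\sigma_{bj}.
\]
Condition on $X_S=x_S$ and put $m_i=\sum_{j\in S}J_{ij}x_j=O(\eps)$.
Expanding the exponential shows that $X_i$ has conditional mean $m_i+O(\eps^2)$ for $i\notin S$, and that $X_aX_c$ has conditional mean
\[
J_{ac}+\sum_{b\notin S\cup\{a,c\}}J_{ab}J_{bc}+m_am_c+O(\eps^3).
\]
This proves the claim.

In both cases the conditional variances are $1+O(\eps^2)$, and the mutual information of $X_a$ and $X_c$ given $X_S=x_S$ is $\frac12\kappa^2(1+O(\eps))$.
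Now apply \eqref{eq: nonedges}.
If $\DD$ lacks an edge $e$ of $G$, the term for $e$ gives the stated lower bound.
If $\DD$ has skeleton $G$, then a common neighbor $b$ of $a$ and $c$ lies outside $S_{ac}$ exactly when it comes after $c$, that is, when $c_\DD(\{a,b,c\})=1$.
So \eqref{eq: kappa} reads $\kappa=\eps^2\Phi_\sigma(c_\DD-c_\TT)_{ac}+O(\eps^3)$, and the result follows.
\hfill\qed

\subsection*{Proof of Theorem~\ref{thm: main}}
We choose a small set of nodes, called hubs, that come early in at least one of the two orders.
Edges that leave the hubs in both DAGs get large weights.
The equation $\Phi_\sigma(c_\HH-c_\TT)=0$ then becomes, to leading order, linear in most of the other weights.
Lemma~\ref{lem: slack} shows that the relevant part of this linear system has full rank.
Lemma~\ref{lem: weights} shows that, for a generic solution, any DAG that is as near to $\TT$ as $\HH$ is must locally copy one of the two.
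Lemma~\ref{lem: rigid} shows that it must copy the same one everywhere.
Throughout, $p$ is large.

Place the nodes $v$ at independent uniform points $(x_v,y_v)$ of the unit square, independently of $G$.
Let $\HH$ direct the edges by increasing $x$, and $\TT$ by increasing $y$.
Write $a\prec b$ if $x_a<x_b$ and $y_a<y_b$.
If $x_b<x_c$ and $y_b>y_c$, we say that $b$ is \emph{northwest} of $c$ and that $c$ is \emph{southeast} of $b$.
An edge between two such nodes is called \emph{reversed}, since $\HH$ and $\TT$ direct it differently.
Reflection in the diagonal exchanges $\HH$ and $\TT$, and ``by symmetry'' refers to this reflection.
Put
\[
\ell=p^{1/60},\qquad \omega=\ell^6/p,\qquad \mu=\ell^3/p,\qquad \tau=\ell^{-5},
\]
so that $\mu\ll\omega\ll\tau\ll1$ and $\omega\tau=\ell/p$.
Define the set $A$ of \emph{hubs} and its subset $A_0$ of \emph{anchors} by
\begin{align*}
A&\coloneqq\{v: x_vy_v\leq\ell/p\ \text{ or }\ \min(x_v,y_v)\leq\omega\},\\
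A_0&\coloneqq\{v: x_vy_v\leq\ell/p\ \text{ and }\ \max(x_v,y_v)\leq\tau\}.
\end{align*}
If $a\prec b$ and $b$ is a hub, then so is $a$.
A hub with one coordinate above $\omega$ has its other coordinate at most $\tau$.
For a non-hub $b$, the segment from $(\omega,\omega)$ to $(x_b,y_b)$ contains a point $(x,y)$ with $xy=\ell/p$, and this point has $x,y\leq\tau$.
We call $[0,x/2]\times[0,y/2]$ the \emph{box below} $b$.
It has area $\ell/(4p)$, and every node $g$ in it is an anchor with $x_g\leq x_b/2$ and $y_g\leq y_b/2$.

\begin{lemma}
\label{lem: typical}
With probability tending to one, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item For any three or fewer nodes and any prescribed adjacencies to them, every axis-parallel rectangle in the unit square of area $\alpha\geq\ell/(4p)$ contains at least $\alpha p/\sqrt\ell$ other nodes with these adjacencies.
\item $|A|\leq3\ell^6$ and $|A_0|\leq\ell^2$.
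\item No hub has a coordinate above $1-p^{-0.15}$.
In the maximum norm, no node is within distance $p^{-0.6}$ of $(0,0)$, of $(1,1)$, or of a hub other than itself.
\item If $\xi=\omega$, or $\xi=x_g$ for an anchor $g$, then $(\xi,\xi+\mu]\times[0,2\tau]$ contains no node.
The same holds with the coordinates exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
A rectangle as in (P1) contains one of at least half its area whose corners lie on the grid of mesh $1/p$.
For a fixed grid rectangle of area $\alpha'\geq\ell/(8p)$ and fixed adjacencies, the number of suitable nodes is binomial with mean at least $(p-3)\alpha'p^{-3/400}\geq4\alpha'p/\sqrt\ell$.
By the Chernoff bound, it is below half its mean with probability at most $\exp(-\sqrt\ell/16)$.
There are $O(p^7)$ choices, which gives (P1).

Both $|A|$ and $|A_0|$ are binomial, with means $(2+o(1))\ell^6$ and $O(\ell\log p)$.
This gives (P2).
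The expected number of hubs with a coordinate above $1-p^{-0.15}$ is at most $2p\omega p^{-0.15}=2p^{-0.05}$.
The expected number of other violations of (P3) is $O(\ell^6\cdot p\cdot p^{-1.2})=O(p^{-0.1})$.
The expected number of violations of (P4) is $O(\ell\log p\cdot p\mu\tau)=O(\ell^{-1}\log p)$.
\end{proof}

From now on we assume (P1)--(P4).
Whenever we pick a node with given adjacencies in a rectangle, it exists by (P1).

We divide the edges of $G$ into three classes.
An edge is \emph{inner} if both ends are hubs.
It is a \emph{spoke}, written $h\to b$, if $h\in A$, $b\notin A$ and $h\prec b$.
All other edges are \emph{light}.
A light edge with a hub as one end is necessarily reversed.

A \emph{test pair} is a non-adjacent pair that consists of two hubs (type I), or of an anchor and a non-hub (type II).
A \emph{test path} is an induced path whose ends form a test pair, and which either has two inner edges or has the form $h\to b-c$ with a spoke $h\to b$ and a light edge $b-c$.
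On a path of the second form, $\HH$ and $\TT$ disagree exactly when $b-c$ is reversed.
They agree on every induced path whose middle node is the tail of a spoke in the path.

\begin{lemma}
\label{lem: slack}
For every set $W$ of at most three nodes there is a set $U$ of spokes, none with its head in $W$, with the following property.
Every test pair is the pair of ends of a test path $h\to z-c$ such that $h\to z$ lies in $U$, the edge $z-c$ is reversed, and $\HH$ and $\TT$ agree on every other induced path formed by $z-c$ and a spoke in $U$.
\end{lemma}

\begin{proof}
We first show that each test pair can be labeled $\{h,c\}$ so that some large rectangle $R$ contains only non-hubs $z$ with $h\prec z$ that are incomparable with $c$.

For a pair of type I, by (P3) and symmetry we may assume that $x_c>x_h+p^{-0.6}$.
Take $R=(x_h,x_c)\times(1-p^{-0.15},1)$, which has area at least $p^{-0.75}$.

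For a pair of type II, let $h$ be the anchor.
Suppose first that $\max(x_c,y_c)>2\tau$, and by symmetry that $x_c\geq y_c$.
Then $y_c<1-p^{-0.6}$ by (P3), and we take $R=(\tau,2\tau)\times(1-p^{-0.6},1)$.
Suppose next that $\max(x_c,y_c)\leq2\tau$.
As $c$ is not a hub, we do not have $c\prec h$, so by symmetry $x_c>\xi\coloneqq\max(x_h,\omega)$.
Then $x_c>\xi+\mu$ by (P4), and we take $R=(\xi,\xi+\mu)\times(\frac12,1)$.
In both cases $R$ has area at least $\mu/2$.

Now let each non-hub $z\notin W$ independently choose a hub $\varphi(z)$, uniformly from $A_0$ with probability $\frac12$ and uniformly from $A$ otherwise.
Let $U$ consist of the spokes of the form $\varphi(z)\to z$.
Fix a test pair, and condition on $\varphi(c)$ if it is defined.
Call $z\in R\setminus W$ a candidate if it is adjacent to $h$, to $c$, and to $\varphi(c)$ when defined.
By (P1) there are at least $\ell^{14}$ candidates for type I, and at least $\ell^{2.5}/2-3$ for type II.
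By (P2), each has $\varphi(z)=h$ with probability at least $1/(6\ell^6)$ for type I, and at least $1/(2\ell^2)$ for type II.
So the probability that no candidate has $\varphi(z)=h$ is at most $\exp(-\sqrt\ell/5)$.
Hence some $\varphi$ provides such a candidate for all test pairs at once.

Let $z$ be such a candidate.
If $\HH$ and $\TT$ disagree on an induced path formed by $z-c$ and a spoke in $U$, then the head of the spoke is $z$ or $c$.
The only spoke in $U$ with head $z$ is $h\to z$.
A spoke in $U$ with head $c$ has its tail adjacent to $z$, so it gives no induced path.
\end{proof}

Test pairs exist by (P1).
In particular, Lemma~\ref{lem: slack} shows that $\HH$ and $\TT$ are not Markov equivalent.

\begin{lemma}
\label{lem: weights}
There is a $\sigma\in\RR^E$ such that every DAG $\DD$ with skeleton $G$ and $\|\Phi_\sigma(c_\DD-c_\TT)\|\leq\|\Phi_\sigma(c_\HH-c_\TT)\|$ satisfies the following.
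\begin{enumerate}[label=(\alph*)]
\item Every v-structure formed by two spokes is a v-structure of $\DD$.
\item For each test pair, $\DD$ agrees with $\HH$ on all test paths with these ends, or it agrees with $\TT$ on all of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta_\DD=c_\DD-c_\TT$.
Let $u$, $s$ and $r$ be weight vectors supported on the spokes, the inner edges and the light edges, respectively, and put
\[
\sigma(t)=t^{-1}u+s+t\,r .
\]
Then $\Phi_{\sigma(t)}(\delta_\DD)$ is a Laurent polynomial in $t$.
Its constant term $F_\DD=F_\DD(u,s,r)$ collects the induced paths with two inner edges and those with a spoke and a light edge.
At a test pair these are exactly the test paths, since a spoke and a light edge that meet at a hub form a path between two non-hubs.
Negative powers of $t$ come from paths formed by a spoke and either another spoke or an inner edge.
On these paths $\HH$ and $\TT$ agree, so $\Phi_{\sigma(t)}(\delta_\HH)\to F_\HH$ as $t\to0$.

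Split $r=(r_1,r_2)$, where $r_2$ holds the weights of the edges between two non-hubs.
For every $\DD$, the type I coordinates of $F_\DD$ do not involve $r_2$.
The type II coordinates are bilinear in $r_2$ and the weights of the spokes at anchors.
We can thus write the test coordinates of $F_\HH$ as
\[
Q(s)+L(u)r,\qquad L(u)=L_1(u)\oplus L_2(u),
\]
where $Q$ is quadratic and supported on type I, and $L_2$ depends only on the spokes at anchors.
The only other coordinates of $F_\HH$ that can be non-zero belong to pairs of a non-hub and a hub outside $A_0$.
They form a vector $L_3(u)r_2$, where $L_3$ is linear in the weights of the spokes at $A\setminus A_0$.

Call $(u,s,r)$ \emph{balanced} if $L(u)$ is surjective and $Q(s)+L(u)r=0$.
If $\mathbf 1_U$ is the indicator vector of a set from Lemma~\ref{lem: slack}, then $L(\mathbf 1_U)e_{zc}=\pm e_{hc}$ for each of the paths $h\to z-c$ given there.
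So $L(\mathbf 1_U)$ is surjective.
The balanced triples are parametrized by the free variables $(u,s,r')$ with $\det(LL^T)\neq0$, through the rational map
\begin{equation}
\label{eq: param}
r=r'-L^T(LL^T)^{-1}\left(Q(s)+Lr'\right),\qquad L=L(u).
\end{equation}

\textbf{Claim.}
If the coordinate of $F_\DD$ at a test pair $\nu$ vanishes on all balanced triples, then (b) holds at $\nu$.

For a test path with ends $\nu$ and middle node $b$, write $\delta_\DD(b)$ for $\delta_\DD(\nu\cup\{b\})$.
Fix one such node $b'$ with $\delta_\HH(b')\neq0$, which exists by Lemma~\ref{lem: slack}, and let $b$ be any other.
Apply Lemma~\ref{lem: slack} with $W=\{b,b'\}\cup(\nu\setminus A)$.
Let $z$ be the middle node and $f$ the light edge of the path that it provides for $\nu$.
Then $\delta_\HH(z)=\pm1$ and $L(\mathbf 1_U)e_f=\delta_\HH(z)e_\nu$.
If the path through $b$ has two inner edges, let $s$ be their indicator vector and put
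\[
u=\mathbf 1_U,\qquad r=-\delta_\HH(b)\delta_\HH(z)\,e_f .
\]
If it has the form $h\to b-c$, take a small $\theta\neq0$ and put
\[
u=\mathbf 1_U+\theta e_{hb},\qquad s=0,\qquad r=e_{bc}-\theta\,\delta_\HH(b)\delta_\HH(z)\,e_f .
\]
The first triple is balanced since $Q(s)=\delta_\HH(b)e_\nu$.
For the second, $L(u)$ is surjective because $\theta$ is small.
No spoke in $U$ has head $b$ or $c$, so $L(u)e_{bc}=\theta\delta_\HH(b)e_\nu$.
Also $b$ is not an end of $f$, so $L(u)e_f=\delta_\HH(z)e_\nu$.
Hence the second triple is balanced too.

In either case, the coordinate of $F_\DD$ at $\nu$ is a non-zero multiple of $\delta_\DD(b)-\lambda\delta_\HH(b)$, where $\lambda=\delta_\HH(z)\delta_\DD(z)\in\{0,1\}$.
So $\delta_\DD(b)=\lambda\delta_\HH(b)$.
The same argument, with the same $U$, gives $\delta_\DD(b')=\lambda\delta_\HH(b')$.
Thus $\lambda$ does not depend on $b$, and the claim follows.

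To each $\DD$ that violates (a) or (b) we now assign a \emph{witness}, which is a non-zero rational function of $(u,s,r')$.
If $\DD$ violates (a), we take a non-zero coordinate of the coefficient of $t^{-2}$ in $\Phi_{\sigma(t)}(\delta_\DD)$.
There is one, since distinct paths contribute distinct monomials in $u$.
Otherwise we take a test coordinate of $F_\DD$ given by the claim, composed with \eqref{eq: param}.
There are finitely many DAGs, so we can choose $(u,s,r')$ at which $\det(LL^T)$ and all witnesses are non-zero.

It remains to make $\|F_\HH\|=\|L_3(u)r_2\|$ small compared to the witnesses.
Multiply the weights of the spokes at $A\setminus A_0$ by $\eta>0$, and recompute $r$ by \eqref{eq: param}.
For all but finitely many $\eta$, the determinant and the witnesses stay non-zero.
By the block structure of $L$, neither $r_2$ nor the witnesses at type II pairs change, while $L_3(u)r_2$ is multiplied by $\eta$.
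Fix such an $\eta$ for which $\|L_3(u)r_2\|$ is below the absolute value of every type II witness.
Next multiply $r_2$ by a small positive number.
The triple stays balanced, $L_3(u)r_2$ and the type II witnesses are scaled by the same factor, and the other witnesses do not change.
We obtain $\|F_\HH\|<\|F_\DD\|$ for every $\DD$ that satisfies (a) and violates (b).

As $t\to0$, the norm $\|\Phi_{\sigma(t)}(\delta_\DD)\|$ tends to $\|F_\DD\|$ or to infinity, and it tends to infinity if $\DD$ violates (a).
So $\sigma=\sigma(t)$ works for small $t$.
\end{proof}

\begin{lemma}
\label{lem: rigid}
A DAG $\DD$ with skeleton $G$ that satisfies (a) and (b) is Markov equivalent to $\HH$ or to $\TT$.
\end{lemma}

\begin{proof}
\textbf{Step 1, edges that are not reversed.}
Given a spoke $h\to b$, pick $g$ in the box below $b$ that is adjacent to $b$ and not to $h$.
By (a), $\DD$ contains $h\to b\leftarrow g$.
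So $\DD$ directs all spokes as $\HH$ and $\TT$ do, and a test path $h\to b-c$ is a v-structure of $\DD$ exactly when $c\to b$ in $\DD$.

Every light edge $b-c$, labeled so that $b\notin A$, lies on a test path $g\to b-c$ with $g$ in the box below $b$.
If the edge is not reversed, (b) shows that $\DD$ directs it as $\HH$ and $\TT$ do.
We give each reversed light edge the \emph{color} $\HH$ or $\TT$, according to its direction in $\DD$.
By (b), reversed light edges on test paths with the same ends have the same color.

\textbf{Step 2, fans.}
The \emph{northwest fan} of a node $c$ is the set of edges $b-c$ with $b$ a non-hub northwest of $c$.
The \emph{southeast fan} is defined in the same way.
We show that each fan has a single color.
By symmetry, let $b-c$ and $b'-c$ lie in the northwest fan of $c$.

If $y_c\geq\tau$, pick $g\in[0,\omega]\times[0,\tau]$ adjacent to $b$ and $b'$ and not to $c$.
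Then $g$ is an anchor with $g\prec b$ and $g\prec b'$, and the test pair $\{g,c\}$ shows that the two colors are equal.

If $y_c<\tau$, then $x_c>\omega+\mu$ by (P4), since $x_c>x_b>\omega$.
Pick test paths $g\to b-c$ and $g'\to b'-c$ with $g$ and $g'$ in the boxes below $b$ and $b'$.
The rectangle $(\max(\omega,x_c/2),x_c)\times(\frac12,1)$ has area at least $\mu/2$, so it contains a common neighbor $z$ of $g$, $g'$ and $c$.
This node is a non-hub northwest of $c$, with $g\prec z$ and $g'\prec z$.
The test pairs $\{g,c\}$ and $\{g',c\}$ show that both $b-c$ and $b'-c$ have the color of $z-c$.

\textbf{Step 3, reversed edges between non-hubs have one color.}
Let $R_1=[0,\frac12]\times[\frac12,1]$ and $R_2=[\frac12,1]\times[0,\frac12]$.
Any two non-hubs in $R_1$ have a common non-hub neighbor in $R_2$.
By Step~2, all edges between a non-hub in $R_1$ and a non-hub in $R_2$ thus have the same color $\chi$.
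The southeast fan of any non-hub in $R_1$ has color $\chi$, and by symmetry so does the northwest fan of any non-hub in $R_2$.

Let $b-c$ be an edge between non-hubs, with $b$ northwest of $c$.
By (P3), the numbers $\max(x_b,y_b)$ and $1-\min(x_b,y_b)$ are both at least $p^{-0.6}$, and their sum is at least $1$.
So $x_b(1-y_b)$ or $y_b(1-x_b)$ is at least $p^{-0.6}/2$.
Hence the region northwest of $c$ or the region southeast of $b$ has at least this area, and by symmetry we assume the former.
The northwest quarter of this region lies in $R_1$.
By (P1) and (P2) it contains more than $|A|$ neighbors of $c$, so it contains a non-hub neighbor $b'$.
The edge $b'-c$ lies in the southeast fan of $b'$ and in the northwest fan of $c$.
Therefore $b-c$ has color $\chi$.

\textbf{Step 4, light edges at hubs have one color.}
Let $c$ be a hub with a non-empty northwest fan.
Then $x_c>\omega$, so $y_c\leq\tau$, and $x_c>\omega+\mu$ by (P4).
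Let $h\in[0,\omega]\times(\frac12,\frac34)$ be any hub that is not adjacent to $c$.
Pick common neighbors
\[
z\in(\omega,\omega+\mu)\times(\tfrac34,1),\qquad z'\in(1-p^{-0.15},1)\times(\tfrac14,\tfrac12)
\]
of $h$ and $c$.
Then $h\to z-c$ and $c\to z'-h$ are test paths with the same ends, $z$ is northwest of $c$, and $z'$ is southeast of $h$.
So the northwest fan of $c$ has the color of the southeast fan of $h$.
For any two such hubs $c$ we can use the same $h$.
Hence all non-empty northwest fans of hubs have one color.
By symmetry so do all non-empty southeast fans of hubs, and we have just seen that the two colors are equal.

\textbf{Step 5, the colors of Steps 3 and 4 are equal.}
If not, by symmetry the light edges at hubs have color $\HH$ and $\chi=\TT$.
Pick three pairwise adjacent nodes
\[
c\in(\tfrac13,\tfrac23)\times[0,\omega],\qquad b\in(\tfrac16,\tfrac13)\times(\tfrac23,1),\qquad b'\in(\tfrac23,1)\times(\tfrac13,\tfrac23).
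\]
Then $\DD$ contains the directed cycle $b\to c\to b'\to b$, a contradiction.

\textbf{Step 6, inner edges.}
By symmetry we may now assume that $\DD$ directs all spokes and light edges as $\HH$ does.
By Lemma~\ref{lem: slack}, every test pair has a test path on which $\DD$ agrees with $\HH$ and not with $\TT$.
By (b), $\DD$ then agrees with $\HH$ on all induced paths inside $A$.

It remains to consider an induced path $a-b-c$ with $a,b\in A$ and $c\notin A$.
If $b\to c$ in $\HH$, it is a v-structure in neither DAG.
Otherwise $x_b>x_c>\omega$.
Write the edge $a-b$ as $a'\to b'$, directed as in $\HH$, so that $x_{b'}\geq x_b>\omega$.
Pick a hub $g\in[0,\omega]\times[0,1]$ adjacent to $b'$ and not to $a'$.
Then $g\to b'\leftarrow a'$ is a v-structure of $\HH$ inside $A$, and hence a v-structure of $\DD$.
So $\DD$ and $\HH$ direct both edges of $a-b-c$ in the same way.
By Theorem~\ref{thm: equivalence} they are Markov equivalent.
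\end{proof}

Lemmas~\ref{lem: weights} and~\ref{lem: rigid} show that $(\HH,\TT)$ is a near pair whenever (P1)--(P4) hold.
The last statement of the theorem follows from Theorem~\ref{thm: near pair} and Proposition~\ref{prop: necessary}.
\hfill\qed

\subsection*{Proof of Theorem~\ref{thm: bounded}}
Let $\Gamma$ have nodes $v_0,\dots,v_k$ and, for each $i\in[k]$, three \emph{middle} nodes adjacent to exactly $v_{i-1}$ and $v_i$.
For each node $c$ of $\Gamma$ add a new node $h_c$.
Join $h_c$ by a \emph{spoke} to each node at distance $1$ from $c$ in $\Gamma$, and by a \emph{shield} to each node at distance $2$.
The resulting graph $G$ has $8k+2$ nodes.
The degrees are at most $14$ for the $v_i$, at most $12$ for the middle nodes, and at most $10$ for the $h_c$.

In $\HH$, direct all spokes and shields away from the nodes $h_c$, and all edges of $\Gamma$ towards the middle nodes.
To obtain $\TT$, choose for each $i$ at least two of the three middle nodes, and reverse both edges of $\Gamma$ at each chosen node.
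This gives $4^k$ DAGs.
They are not equivalent to each other or to $\HH$, because an edge of $\Gamma$ is directed as $c\to b$ exactly when $h_c-b-c$ is a v-structure.
For each $\TT$, the reversed edges form a connected graph of minimum degree at least $2$.

Fix $\TT$.
For a DAG $\DD$ with skeleton $G$ and a node $c$ of $\Gamma$, define a vector $\zeta^c_\DD$, indexed by the neighbors $b$ of $c$ in $\Gamma$, by
\[
\zeta^c_\DD(b)=\mathbf 1_{c\to b\in\DD}-\mathbf 1_{c\to b\in\TT}.
\]
Choose $u^c$ generic subject to $\langle u^c,\zeta^c_\HH\rangle=0$.
It has no zero entry, since $\zeta^c_\HH$ never has exactly one non-zero entry.
Give the spoke from $h_c$ to $b$ the weight $t^{-1}u^c(b)$, and each edge of $\Gamma$ the weight $t$.
Give each shield $e$ the weight $ts_e$, with $s$ generic.
Call this weight vector $\sigma(t)$.

Because of the shields, an induced path formed by a spoke and an edge of $\Gamma$ has the form $h_c-b-c$.
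In $\Phi_{\sigma(t)}(c_\HH-c_\TT)$ these paths contribute $\langle u^c,\zeta^c_\HH\rangle=0$ to the coordinate $\{h_c,c\}$.
Every other path on which $\HH$ and $\TT$ disagree has no spoke.
So $\Phi_{\sigma(t)}(c_\HH-c_\TT)=O(t^2)$.

The entries of $\Phi_{\sigma(t)}(c_\DD-c_\TT)$ are Laurent polynomials in $t$.
So this vector stays bounded away from zero as $t\to0$ unless its constant term vanishes.
Suppose that the constant term vanishes.
At a pair $\{h_c,h_{c'}\}$ it is a linear form in $s$, in which each path formed by a spoke and a shield has its own variable.
As $s$ is generic, $\DD$ agrees with $\TT$ on all these paths, so they are v-structures of $\DD$.
Every node of $\Gamma$ meets both a spoke and a shield, so $\DD$ directs all spokes and shields as $\TT$ does.

The coordinate at $\{h_c,c\}$ is now $\langle u^c,\zeta^c_\DD\rangle$.
It vanishes, so by the choice of $u^c$ the vector $\zeta^c_\DD$ is a multiple of $\zeta^c_\HH$.
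It must then be $0$ or $\zeta^c_\HH$.
Thus, at each node $c$, the DAG $\DD$ directs all edges of $\Gamma$ as $\TT$ does or all of them as $\HH$ does.
The reversed edges form a connected graph, so $\DD=\TT$ or $\DD=\HH$.
Hence $\sigma(t)$ shows that $(\HH,\TT)$ is a near pair when $t$ is small.
\hfill\qed

\end{document}
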